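# Local binding: How closely binary hyperdimensional computing can approximate the Euclidean Laplace kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which similarities the binding operation of binary hyperdimensional computing (HDC) can produce when each bound feature depends on at most $k$ pixels. The hypervectors, the permutations and the hyperdimension are unrestricted. Binding is known to produce the $\ell_1$ Laplace kernel. We consider the Euclidean Laplace kernel $\exp(-\lambda\|x-y\|_2)$, which general binary encodings realize exactly. For images with $d$ pixels and $m$ grey levels, put $t=\lambda(m-1)\sqrt d$. If $m>256k$, $d\ge256k^2$ and $t\le8k$, we show that the smallest worst-case error lies between $ct/k$ and $Ct\log^{3/2}(2k)/k$. For fixed $t$ and large $d$, the $\ell_1$ Laplace kernels of $k$-pixel linear filters attain only error of order $k^{-1/2}$. Nonlinear features therefore give a nearly quadratic improvement, and no better exponent is possible. We also determine the norms whose Laplace kernels binding approximates with vanishing error as $m\to\infty$. When raw pixels are bound, these are exactly the weighted $\ell_1$ norms.

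## 1. Introduction

Hyperdimensional computing represents data by long vectors and manipulates them with cheap entrywise operations [10]. In the binary version, a common way to encode an image is to look up one hypervector for each pixel, permute it according to the position of the pixel, and multiply the results. This product is called binding. Classification then uses inner products of encodings, so the method is governed by the kernel that these inner products approximate [16].

### 1.1. Motivation

Our starting point is the Laplace-HDC scheme of Pourmand, Whiting, Aghasi and Marshall [13]. They assume that the permutations are trace-orthogonal and that the hypervectors are independent from one coordinate to the next. They prove that the expected similarity is then a product over pixels, and they choose the factors so that it is close to $\exp(-\lambda\|x-y\|_1)$. Since this kernel ignores the arrangement of the pixels, they also bind $4\times4$ Haar features. They suggest that trained convolutional features could be used, and that trace-orthogonality may be unnecessary.

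This leaves open how much more geometry is gained by dropping both assumptions and binding arbitrary local features. A natural test case comes from another remark in [13], which connects the Laplace kernel to neural tangent kernels. The results behind that connection [8, 9] concern the Laplace kernel of the *Euclidean* norm. We ask how well binding can approximate that kernel.

Earlier obstructions do not answer this question. Those of Charikar [5] and of Yu *et al.* [17, Lemma on inexpressible matrices] apply to all binary encodings, and the Euclidean Laplace kernel does have a binary encoding. The second obstruction in [17] concerns independently sampled hypervectors, and the one for the Gaussian kernel in [13] concerns a particular Gaussian construction. Encoders based on random projections or the Nyström method [16, 18] reach other kernels, but their coordinates use the whole input at once. We know of no earlier lower bound for binding arbitrary local features.

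### 1.2. Preliminaries and Notation

Images are elements of $\mathcal X=\{1,\dots,m\}^d$, where $m\ge2$. We write $\bar x=(x-\mathbf 1)/(m-1)\in[0,1]^d$, and $\odot$ denotes the entrywise product. We set $\operatorname{sign}(0)=1$. The target kernel is

$$K(x,y)=\exp(-\lambda\|x-y\|_2),\qquad\text{and}\qquad t=\lambda(m-1)\sqrt d$$

is the bandwidth parameter multiplied by the diameter of $\mathcal X$.

### 1.3. Defining a Local Embedding

Let $F_1,\dots,F_n$ be features, meaning arbitrary functions from $\mathcal X$ to a finite alphabet. Given hypervectors $v_a\in\{-1,+1\}^N$ and permutation matrices $\Pi_i$, binding produces

$$\psi_x=\bigodot_{i=1}^n\Pi_i\,v_{F_i(x)}.\tag{1}$$

Let $\mathcal B$ be a nonempty family of subsets of $\{1,\dots,d\}$, called windows. A sign function $f$ is *$\mathcal B$-local* if it is a product of sign functions, each depending only on the pixels in one window. It has *order $k$* if this holds with windows of size at most $k$. An encoding is $\mathcal B$-local, or of order $k$, if each of its coordinates is.

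If every feature depends on a single window, then (1) is $\mathcal B$-local for any hypervectors and permutations. Conversely, every $\mathcal B$-local encoding has the form (1). Use the features $F_B(x)=(B,x|_B)$ and absorb the permutations into the hypervectors. In [13], binding raw pixels has order 1 and binding Haar features has order 16.

Encodings may be random, with any distribution. If $f$ is a uniformly chosen coordinate of $\psi$, the expected similarity is

$$S(x,y)=\mathbb E\,\frac{\psi_x^\top\psi_y}{N}=\mathbb E\,f(x)f(y).\tag{2}$$

Conversely, $N$ independent copies of a random $f$ give the expected similarity (2) with variance at most $1/N$. We define

$$\mathcal E_k=\min_S\ \max_{x,y\in\mathcal X}|S(x,y)-K(x,y)|,$$

where $S$ ranges over the expected similarities of order-$k$ encodings. A lower bound for $\mathcal E_k$ thus holds in every hyperdimension, including for trained features and hypervectors.

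### 1.4. Constructing Hypervectors

Our constructions use a classical device, the parity of a Poisson process of cuts (compare [15]).

**Lemma 1.1.** *Let $U$ be a random real function on $\mathcal X$ with $\mathbb E\max|U|<\infty$. Suppose that $\operatorname{sign}(U-\theta)$ is always $\mathcal B$-local, for every $\theta\in\mathbb R$. Then, for $c>0$, the kernel $\exp(-c\,\mathbb E|U(x)-U(y)|)$ is the expected similarity of a $\mathcal B$-local encoding.*

*Proof.* Take a Poisson process of pairs $(U,\theta)$ with $\min U\le\theta\le\max U$ and intensity $\frac c2\,\mathbb P(dU)\,d\theta$. It has finitely many points. Let $f$ be the product of the functions $\operatorname{sign}(U-\theta)$. The number of factors that differ at $x$ and $y$ is a Poisson variable $Z$ with mean $\frac c2\mathbb E|U(x)-U(y)|$, and $\mathbb E(-1)^Z=e^{-2\mathbb EZ}$. ∎

Taking $U(x)=g^\top x$ with $g$ standard Gaussian gives $\mathcal E_d=0$. Any obstruction to encoding $K$ therefore comes from locality.

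### 1.5. Main Analytic Result

**Theorem 1.1.** *There is an absolute constant $C$ such that, for all $m,d,k$ and $t$,*

$$\mathcal E_k\le C\,\frac{t\log^{3/2}(2k)}{k}.$$

*If $m>256k$, $d\ge256k^2$ and $t\le8k$, then*

$$\mathcal E_k\ge\frac{t}{1536\,k}.$$

The proof is given in §A.1 and §A.2. For comparison, Laplace-HDC applied to linear filters approximates a kernel of the form

$$\exp\Big(-\int|h^\top(\bar x-\bar y)|\,d\mu(h)\Big),\tag{3}$$

where $\mu$ is a finite measure on the unit vectors in the directions of the filters.

**Proposition 1.1.** *For each $t>0$ there are $c_t,C_t>0$ with the following property. Suppose $d\ge C_tk$, and let $\mu$ range over finite measures on unit vectors with at most $k$ nonzero entries. Then the best uniform error with which (3) approximates $K$ lies between $c_t/\sqrt k$ and $t/\sqrt k$.*

The proof is given in §A.3. Fix $t$, and let $m$ and $d$ be large. To reach error $\varepsilon$, linear filters need support of size $\Theta(\varepsilon^{-2})$. Nonlinear features need only $O(\varepsilon^{-1}\log^{3/2}(1/\varepsilon))$ pixels, and no features can manage with $o(\varepsilon^{-1})$.

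### 1.6. Comparing Faint and Sparse Changes

#### 1.6.1. Heuristic Derivation

Consider two ways of changing an image. A *faint* change moves every pixel by a fraction $\delta$ of the grey scale. A *sparse* change moves a fraction $\eta$ of the pixels across the grey scale. For small changes, $1-K$ is about $t\delta$ in the first case and $t\sqrt\eta$ in the second.

A move across the grey scale consists of $1/\delta$ small steps. This suggests that, for raw pixels, the sparse change with $\eta=\delta$ is no more visible than the faint one. For order $k$ we will prove the same comparison, up to a constant, with $\eta=\delta/k$. However, $t\sqrt{\delta/k}$ greatly exceeds $t\delta$ when $\delta$ is a small multiple of $1/k$. This forces an error of order $t/k$.

#### 1.6.2. Precise Description

For raw pixels the comparison holds with constant one.

**Theorem 1.2.** *For every positive divisor $r$ of $m-1$,*

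$$\frac12\Big(e^{-t/(\sqrt2\,r)}-e^{-t/\sqrt{2r}}-\frac{t}{2\sqrt d}\Big)\le\mathcal E_1\le\frac12 .$$

*In particular, $\mathcal E_1\to\frac12$ if $r/t\to\infty$, $r/t^2\to0$ and $d/t^2\to\infty$.*

The proof is given in §A.4. The upper bound is met by an encoding that gives every pair of distinct images similarity $1/2$. In the stated limit, binding raw pixels does no better than this in the worst case.

For general $k$, we use the fact that a function of order $k$, restricted to two values per pixel, is a polynomial of degree at most $k$ over $\mathbb F_2$.

**Lemma 1.2.** *Let $P:\{0,1\}^d\to\{0,1\}$ have degree at most $k$ over $\mathbb F_2$ and mean $\alpha$. Put $\Delta_i=\mathbb E[P\mid b(i)=1]-\mathbb E[P\mid b(i)=0]$, where $b$ is uniform. Then*

$$\sum_{i=1}^d|\Delta_i|\le2k\min(\alpha,1-\alpha).$$

Chattopadhyay, Hatami, Lovett and Tal [6] proved such a bound without the factor $\min(\alpha,1-\alpha)$. Bounds with this factor for structured polynomials appear in [4]. We give a direct proof by a dimension count in the manner of Smolensky [14]. Equality holds for a product of $k$ variables.

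*Proof.* Complementing $P$ or any variable preserves the degree bound and each $|\Delta_i|$. It therefore suffices to prove $\sum_i\Delta_i\le2k\alpha$ when $\alpha>0$. Let $A=\{P=1\}$, and let $|b|$ denote Hamming weight.

Every function on a Hamming ball of radius $s$ extends to a unique multilinear polynomial of degree at most $s$. Indeed, for the ball centred at $0$ the evaluation matrix of the monomials is triangular, and translation preserves degree.

Consider the space $V=\{PR:\deg R\le s\}$ of functions on the cube. It restricts onto all functions on $\{b\in A:d-|b|\le s\}$. Its elements vanish outside $A$ and have degree at most $s+k$, so they are determined by their values on $\{b\in A:|b|\le s+k\}$. Hence

$$\#\{b\in A:d-|b|\le s\}\le\dim V\le\#\{b\in A:|b|-k\le s\}.$$

The inequality between the two counts is trivial for $s<0$. For $b$ uniform in $A$, it follows that $\mathbb E(|b|-k)\le\mathbb E(d-|b|)$. Finally,

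$$\sum_i\Delta_i=2\alpha\,\mathbb E\big[\,2|b|-d\mid b\in A\,\big]\le2k\alpha.\qquad∎$$

To state the comparison, let $r$ be even and let $1\le s\le d$. Choose the following independently and uniformly:

- a point $j\in\{1,\dots,r\}^d$;
- points $b,b'\in\{0,1\}^d$;
- a set $I$ of $s$ pixels.

Obtain $j^I$ from $j$ by adding or subtracting $r/2$ at each pixel of $I$, so as to stay in $\{1,\dots,r\}$.

**Proposition 1.2.** *The expected similarity of every order-$k$ encoding of $\{0,\dots,r\}^d$ satisfies*

$$\mathbb E\big[1-S(j-b,\,j^I-b)\big]\le\Big(2+\frac{2krs}{d}\Big)\,\mathbb E\big[1-S(j-b,\,j-b')\big].$$

The proof is given in §A.1. Comparing long steps along axes with short steps in all coordinates, by way of a local average, is an idea from the work of Mendel and Naor on metric cotype [12]. Here Lemma 1.2 makes the coefficient depend on the order of the encoding.

### 1.7. Kernels That Binding Encodes Exactly

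We next fix the number of pixels and the windows, and allow any norm.

**Theorem 1.3.** *Let $\|\cdot\|$ be a norm on $\mathbb R^d$, and let $\mathcal B$ be a family of windows. The following are equivalent.*

1. *The best uniform error with which $\mathcal B$-local encodings approximate $\exp(-\|\bar x-\bar y\|)$ on $\{1,\dots,m\}^d$ tends to zero as $m\to\infty$.*
2. *This error is zero for every $m$.*
3. *We have $\|z\|=\int|h^\top z|\,d\mu(h)$ for a finite measure $\mu$ on unit vectors, each supported in a window of $\mathcal B$.*

The proof is given in §A.5. Its use of additivity along lines to force cuts to be halfspaces follows [2, 7]. Locality then restricts the normals of these halfspaces.

**Remark 1.1 (Spatial information).** For raw pixels, condition 3 says that $\|z\|=\sum_i\lambda_i|z(i)|$. If the norm is also invariant under cyclic translations of the image, it is a multiple of $\|z\|_1$. Thus, for Laplace kernels of translation-invariant norms and $m\to\infty$, the permutation invariance observed in [13] survives the removal of both assumptions made there.

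**Remark 1.2 (The Euclidean norm).** The mixed derivative $\partial_1\cdots\partial_d\|z\|_2$ is nonzero on the positive orthant. Hence $\|z\|_2$ is not a sum of functions that each omit a variable. It satisfies condition 3 only if some window is the whole image.

## 2. Examples

The examples in this section are consequences of the theorems and involve no experiments.

### 2.1. Raw Pixels

Take $d=28^2$ and $m=256$, the image format used in [13], and take $t=3$. Theorem 1.2 with $r=15$ gives $\mathcal E_1>0.11$. Changing the hypervectors, the permutations or the hyperdimension cannot bring the error below this value.

### 2.2. Convolutional Features

The features behind the upper bound in Theorem 1.1 use scattered pixels. Small contiguous windows behave like raw pixels.

**Corollary 2.1.** *Let $d=L^2$, and suppose that each feature in (1) depends on an $R\times R$ square of the $L\times L$ image. Let $q,\ell$ be positive integers with $q(\ell+R-1)\le L$. Then the uniform error of the expected similarity obeys the lower bound of Theorem 1.2, with $d$ replaced by $q^2$ and $t$ by $tq\ell/L$.*

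*Proof.* Place a $q\times q$ array of $\ell\times\ell$ blocks in the image, separated by gaps of width $R-1$. Consider images that are constant on each block and equal to $1$ elsewhere. Each window meets at most one block, so the encoding has order 1 in the $q^2$ block values. Euclidean distances between these images are $\ell$ times the distances between their block values. Apply Theorem 1.2 with bandwidth $\lambda\ell$. ∎

As $L/R\to\infty$, we may take $q\to\infty$ and $q\ell/L\to1$. For $m=256$ and $t=3$, the error then eventually exceeds $0.14$. This covers the features of any convolutional network whose receptive field is small relative to the image.

### 2.3. Few Grey Levels or Few Pixels

The lower bound in Theorem 1.1 needs some hypothesis on $m$. For $m=2$ we have $\|x-y\|_2^2=\|x-y\|_1$. Since $s\mapsto e^{-\lambda\sqrt s}$ is completely monotone, $K$ is then a mixture of $\ell_1$ Laplace kernels, and $\mathcal E_1=0$.

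The hypothesis on $d$ is sharp up to logarithmic factors. For $d\ge2$, order $O(\sqrt d\log^{3/2}d)$ already gives error $O(t/d)$; see Remark A.1.

## 3. Discussion

Theorem 1.3 shows that the construction of [13], applied to linear filters, already reaches in the limit every Laplace kernel of a norm that local binding can encode at all grey-level resolutions. For approximation the situation differs. Nonlinear features improve the error for the Euclidean kernel from $k^{-1/2}$ to nearly $k^{-1}$, and the exponent $1$ is optimal.

Three limitations should be noted. First, we have not removed the factor $\log^{3/2}(2k)$ between the two bounds. Second, the lower bounds concern the worst pair of images and do not bound classification accuracy on a particular data set. Third, the construction may use a very large number of features when written in the form (1), although it can be evaluated using modular counters. Global features, such as the SVD features of [13], fall outside the lower bounds.

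## Appendix A. Proof of Analytic Results

### A.1. Proof of Proposition 1.2 and the Lower Bound in Theorem 1.1

*Proof of Proposition 1.2.* By (2), it suffices to treat one function $f=(-1)^P$ of order $k$, where $P$ takes values in $\{0,1\}$. Define

$$M(j)=\mathbb E_bP(j-b),\qquad D=\mathbb P\big(P(j-b)\ne P(j-b')\big).$$

Then $D=\mathbb E\,2M(1-M)=\mathbb E|P(j-b)-M(j)|$. For each fixed $I$, the point $j^I$ is uniform. The triangle inequality therefore gives

$$\mathbb P\big(P(j-b)\ne P(j^I-b)\big)\le2D+\mathbb E|M(j)-M(j^I)|.\tag{4}$$

Change the pixels of $I$ one at a time. Every intermediate point is uniform, so

$$\mathbb E|M(j)-M(j^I)|\le\frac sd\sum_{i=1}^d\mathbb E|M(j)-M(j^{\{i\}})|.\tag{5}$$

For fixed $j$, the function $b\mapsto P(j-b)$ is a sum modulo 2 of functions of at most $k$ bits, so it has degree at most $k$. Let $\Delta_i(j)$ be its coefficients from Lemma 1.2.

Fix $i$ and all entries of $j$ except $j(i)$. For $0\le u\le r$, let $\varphi(u)$ be the average of $P$ over the other entries of $b$, with the $i$-th argument of $P$ set to $u$. When $j(i)=u$, we have

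$$M(j)=\frac{\varphi(u)+\varphi(u-1)}2,\qquad|\Delta_i(j)|=|\varphi(u)-\varphi(u-1)|.$$

Any two values of $M$ on this line differ by at most $\sum_{u=1}^r|\varphi(u)-\varphi(u-1)|$. Averaging over the line and the other entries gives

$$\mathbb E|M(j)-M(j^{\{i\}})|\le r\,\mathbb E|\Delta_i(j)|.$$

By Lemma 1.2, the sum in (5) is at most $2kr\,\mathbb E\min(M,1-M)\le2krD$. Substituting into (4) proves the proposition. ∎

*Proof of the lower bound.* Put

$$r=256k,\qquad a=\Big\lfloor\frac{m-1}r\Big\rfloor,\qquad s=\Big\lceil\frac d{kr}\Big\rceil,\qquad u=\lambda a\sqrt d .$$

The hypotheses give $a\ge1$ and

$$\frac1{kr}\le\frac sd\le\frac2{kr},\qquad\frac t{2r}\le u\le\frac tr\le\frac1{32}.$$

Embed $\{0,\dots,r\}^d$ in $\mathcal X$ by $w\mapsto\mathbf 1+aw$, which preserves order $k$. The coefficient in Proposition 1.2 is at most 6.

For the pair $(j-b,j-b')$, we have

$$\mathbb E(1-K)\le\lambda a\,\mathbb E\|b-b'\|_2\le u/\sqrt2.$$

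For the pair $(j-b,j^I-b)$, the exponent of $K$ has size $\lambda a(r/2)\sqrt s\ge\frac u2\sqrt{r/k}=8u$. Thus

$$1-K\ge8u-32u^2\ge7u.$$

If $S$ has uniform error $\varepsilon$, Proposition 1.2 yields $7u-\varepsilon\le6(u/\sqrt2+\varepsilon)$. It follows that $\varepsilon\ge u/3\ge t/(1536k)$. ∎

### A.2. Proof of the Upper Bound in Theorem 1.1

We start from a sparse random projection (compare [11]). We then lower its order from $n$ to about $\sqrt n$ by counting modulo a power of two. The low degree of such counters is well known [3], as is the approximation of threshold functions in degree about $\sqrt n$ [1].

**Step 1: A sparse projection.** Choose pixels $i_1,\dots,i_n$ uniformly and standard Gaussians $g_1,\dots,g_n$, all independently. Set

$$U(x)=n^{-1/2}\sum_{l=1}^ng_l\,\bar x(i_l).$$

Fix $x\ne y$. Let $z=\bar x-\bar y$ and $\rho=\|z\|_2/\sqrt d$, so that $K(x,y)=e^{-t\rho}$. Given the chosen pixels, $U(x)-U(y)$ is a centred Gaussian with variance $Y=n^{-1}\sum_lz(i_l)^2$.

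We have $\mathbb EY=\rho^2$. Since $|z(i)|\le1$, we also have $\operatorname{Var}Y\le\rho^2/n$. Therefore

$$\Big|\sqrt{\pi/2}\;\mathbb E|U(x)-U(y)|-\rho\Big|=|\mathbb E\sqrt Y-\rho|\le\frac{\mathbb E|Y-\rho^2|}{\rho}\le\frac1{\sqrt n}.\tag{6}$$

**Step 2: Modular counters.** Now take $n=4^p$ with $p\ge1$. Write $g_l=\sigma_l|g_l|$, where the signs $\sigma_l$ are independent of the magnitudes. Let $\beta_{l,j}(x)$ be the binary digit of weight $2^j$ of $|g_l|\bar x(i_l)$. Then

$$|g_l|\,\bar x(i_l)=\sum_{j=-p}^{p-1}2^j\beta_{l,j}(x)+e_l(x),\qquad0\le e_l(x)\le2^{-p}(1+g_l^2).$$

To see the bound on $e_l$, note that $e_l<2^{-p}$ unless $|g_l|\ge2^p$. In that case $e_l\le|g_l|\le2^{-p}g_l^2$. Since $\mathbb E(1+g_l^2)^2=6$, independence of the signs gives

$$\mathbb E\Big|n^{-1/2}\sum_l\sigma_le_l(x)\Big|\le\sqrt6\cdot2^{-p}.$$

Let $T_j(x)=\sum_l\sigma_l\beta_{l,j}(x)$. Let $Q$ be the least power of two that is at least $\sqrt{12n\ln n}$, and let $\widetilde T_j\in[-Q/2,Q/2)$ be the residue of $T_j$ modulo $Q$.

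By Hoeffding's inequality, $\widetilde T_j(x)\ne T_j(x)$ with probability at most $2e^{-Q^2/(8n)}\le2n^{-3/2}$. Moreover, $|\widetilde T_j|\le|T_j|\le n$. Hence $\mathbb E|\widetilde T_j(x)-T_j(x)|\le4/\sqrt n$.

Define

$$\widetilde U(x)=n^{-1/2}\sum_{j=-p}^{p-1}2^j\,\widetilde T_j(x).$$

Since $\sum_j2^j<\sqrt n$, every $x$ satisfies

$$\mathbb E|\widetilde U(x)-U(x)|\le\frac{\sqrt6+4}{\sqrt n}\le\frac7{\sqrt n}.\tag{7}$$

**Step 3: The order.** Fix the random choices. Let $\gamma_{l,j}=\beta_{l,j}$ if $\sigma_l=1$, and let $\gamma_{l,j}=1-\beta_{l,j}$ otherwise. Then $T_j$ differs by a constant from the count $\sum_l\gamma_{l,j}$.

By Lucas' theorem, the digit of weight $2^h$ of this count equals, modulo 2, the elementary symmetric polynomial of degree $2^h$ in $\gamma_{1,j},\dots,\gamma_{n,j}$. So $\widetilde T_j$ is determined by digits whose degrees sum to $1+2+\dots+Q/2=Q-1$.

Any Boolean function of $\widetilde U$ is a multilinear polynomial in these digits, taken over the $2p$ values of $j$. It therefore has degree at most $2p(Q-1)$ in the bits $\gamma_{l,j}$. Each bit depends on one pixel, so each monomial depends on at most $2p(Q-1)$ pixels. Consequently, $\operatorname{sign}(\widetilde U-\theta)$ has order $2p(Q-1)\le17p^{3/2}2^p$.

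**Step 4: Conclusion.** Apply Lemma 1.1 to $\widetilde U$ with $c=t\sqrt{\pi/2}$. By (6) and (7), the resulting similarity has uniform error at most

$$t\,\big(1+14\sqrt{\pi/2}\big)\,2^{-p}\le19\,t\,2^{-p}.$$

If $k\ge34$, choose the largest $p$ with $17p^{3/2}2^p\le k$. Maximality gives $2^{-p}\le34(\log_22k)^{3/2}/k$, which proves the bound. If $k<34$, the constant encoding has error at most $t$, and this suffices. ∎

**Remark A.1 (Using every pixel).** Instead of sampling, take $n=d$ and $i_l=l$, and let $p\ge1$ be arbitrary. The error in (6) vanishes. Let $Q$ be the least power of two with $Q^2\ge8d\ln(4^p\sqrt d)$. Step 2 then gives $\mathbb E|\widetilde U(x)-U(x)|\le7\cdot2^{-p}$, and Step 3 gives order $O(p\sqrt{d(p+\log d)})$. Taking $p=\lceil\log_2d\rceil$ proves the claim in §2.3.

### A.3. Proof of Proposition 1.1

For the upper bound, use $U$ from Step 1 with $n=k$. The kernel $\exp(-t\sqrt{\pi/2}\,\mathbb E|U(x)-U(y)|)$ has the form (3). By (6), its error is at most $t/\sqrt k$.

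For the lower bound, write $\|z\|_\mu=\int|h^\top z|\,d\mu(h)$. We may assume that the error $\varepsilon$ is at most $e^{-t}/2$. Each $\sigma\in\{-1,+1\}^d$ equals $\bar x-\bar y$ for some pair with $K(x,y)=e^{-t}$. Hence $\|\sigma\|_\mu\le t+1$.

If $h$ has at most $k$ nonzero entries, Khintchine's inequality gives $\|h\|_1\le\sqrt k\|h\|_2\le\sqrt{3k}\,\mathbb E_\sigma|h^\top\sigma|$. Integrating over $h$, the standard basis vectors satisfy

$$\sum_i\|\mathbf e_i\|_\mu\le\sqrt{3k}\,(t+1).$$

Put $\kappa=\min\{t/(7t+7),1/t\}$, and assume $d\ge k/\kappa^2$. Let $s=\lfloor\kappa^2d/k\rfloor$ and $\eta=s/d$, so that $\kappa^2/(2k)\le\eta\le\kappa^2/k$. Let $z$ be the indicator of the $s$ pixels with the smallest values of $\|\mathbf e_i\|_\mu$. Then

$$\|z\|_\mu\le\eta\sqrt{3k}\,(t+1)\le t\sqrt\eta/4.$$

Since $t\sqrt\eta\le1$, a pair with $\bar x-\bar y=z$ shows that

$$\varepsilon\ge1-e^{-t\sqrt\eta}-\|z\|_\mu\ge\frac{t\sqrt\eta}4\ge\frac{t\kappa}{6\sqrt k}.\qquad∎$$

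### A.4. Proof of Theorem 1.2

Put $a=(m-1)/r$. We define two random pairs of images, each independently across pixels.

- For the faint pair, $x(i)$ is uniform in $\{1,1+a,\dots,m-a\}$. The value $y(i)$ is $x(i)$ or $x(i)+a$, with equal probabilities.
- For the sparse pair, $x'(i)=1$. The value $y'(i)$ is $m$ with probability $1/(2r)$, and is $1$ otherwise.

Fix $f(x)=\prod_if_i(x(i))$. Let $n_i\le r$ count the sign changes of $f_i$ along $1,1+a,\dots,m$. Then

$$\mathbb Ef(x)f(y)=\prod_i\Big(1-\frac{n_i}r\Big)\le\prod_i\Big(1-\frac{\mathbf 1[n_i\text{ is odd}]}r\Big)=\mathbb Ef(x')f(y').$$

Averaging over $f$ gives $\mathbb ES(x,y)\le\mathbb ES(x',y')$. Therefore

$$2\mathcal E_1\ge\mathbb EK(x,y)-\mathbb EK(x',y').$$

By Jensen's inequality, $\mathbb EK(x,y)\ge e^{-t/(\sqrt2r)}$. Next, $K(x',y')=e^{-t\sqrt{Z/d}}$, where $Z$ is binomial with mean $\zeta=d/(2r)$. We have

$$\mathbb E(\sqrt\zeta-\sqrt Z)_+\le\frac{\mathbb E(\zeta-Z)_+}{\sqrt\zeta}=\frac{\mathbb E|Z-\zeta|}{2\sqrt\zeta}\le\frac12 .$$

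Thus $\mathbb EK(x',y')\le e^{-t/\sqrt{2r}}+t/(2\sqrt d)$, which proves the lower bound.

For the upper bound, take $f=1$ with probability $1/2$. Otherwise, choose all the signs $f_i(u)$ independently and uniformly. Then $S(x,x)=1$, and $S(x,y)=1/2$ for $x\ne y$. ∎

### A.5. Proof of Theorem 1.3

Condition 3 implies condition 2 by Lemma 1.1, applied to $U(x)=h^\top\bar x$ with $h$ drawn from the normalized measure $\mu$. Condition 2 clearly implies condition 1. We now assume condition 1 and prove condition 3.

Locality makes sense for a sign function on any subset of $\mathbb R^d$, and it is preserved by restriction and dilation. Write $\delta_f(x,y)=\mathbf 1[f(x)\ne f(y)]$.

**Step 1: The norm is a combination of local cuts.** Let $G\subset[0,1]^d$ be a finite set of rational points, and let $q$ be a positive integer. The set $G/q$ lies in the rescaled grid $\{\bar x:x\in\mathcal X\}$ for infinitely many $m$.

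By condition 1 and compactness, $e^{-\|x-y\|/q}$ is a convex combination on $G$ of the kernels $f(x)f(y)$ with $f$ local. So $q(1-e^{-\|x-y\|/q})$ lies in the cone generated by the corresponding $\delta_f$. This cone is finitely generated and hence closed. Letting $q\to\infty$ gives

$$\|x-y\|=\sum_{f\text{ local}}w_f\,\delta_f(x,y)\quad\text{on }G,\qquad w_f\ge0.\tag{8}$$

**Step 2: The cuts are halfspaces.** Let $n$ be a power of two, and let $G_n=\{0,1/n,\dots,1\}^d$. Consider each pair of disjoint subsets of $G_n$ whose convex hulls meet. Choose a common point, and express it as a convex combination from each subset with positive rational coefficients. Form $G$ by adding to $G_n$ all the normalized partial sums of these combinations. Apply (8) to $G$.

Suppose $x,y,v\in G$, with $y$ on the segment from $x$ to $v$. Then $\|x-v\|=\|x-y\|+\|y-v\|$. Each $\delta_f$ satisfies the triangle inequality, so equality must hold whenever $w_f>0$. For such $f$, the equation $f(x)=f(v)$ forces $f(y)=f(x)$.

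It follows that the two level sets of $f$ in $G_n$ have disjoint convex hulls. Otherwise, induction along the partial sums would give their chosen common point both signs.

Discard those $f$ that are constant on $G_n$. Each remaining $f$ agrees on $G_n$ with $\operatorname{sign}(h^\top x-\theta)$, for a hyperplane that avoids $G_n$ and has parameters in

$$\Theta=\mathbb S^{d-1}\times[-\sqrt d,\sqrt d].$$

Place mass $w_f$ at these parameters to obtain a measure $\nu_n$ on $\Theta$. It gives mass $\|x-y\|$ to the hyperplanes separating any $x,y\in G_n$.

Every hyperplane in the support separates two corners of the cube, so the total masses are bounded. Pass to a subsequence along which $\nu_n$ converges weakly to a finite measure $\nu$.

**Step 3: The normals lie in windows.** Suppose that the hyperplane $(h,\theta)$ meets the open cube, and that $I=\operatorname{supp}h$ lies in no window. Choose a small dyadic number $\eta>0$ and a dyadic point $v$ such that

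$$0<h^\top v-\theta<\eta\min_{i\in I}|h(i)|,$$

and such that all the points

$$v_J=v-\eta\sum_{i\in J}\operatorname{sign}(h(i))\,\mathbf e_i,\qquad J\subset I,$$

lie in the cube. Only $v_\emptyset$ is on the positive side of the hyperplane, and the other points are strictly on the negative side. Hence the product of $\operatorname{sign}(h^\top v_J-\theta)$ over all $J$ is $-1$. The same holds for all parameters in an open neighbourhood of $(h,\theta)$.

For a local $f$, however, $\prod_Jf(v_J)=1$. Indeed, each factor of $f$ ignores some coordinate in $I$, so its values at the points $v_J$ occur in equal pairs.

Once $G_n$ contains all the $v_J$, the neighbourhood therefore has $\nu_n$-measure zero. Being open, it also has $\nu$-measure zero. Countably many such neighbourhoods cover all the hyperplanes under consideration. Thus, for $\nu$-almost every hyperplane meeting the open cube, $h$ is supported in a window.

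**Step 4: The integral formula.** By Fubini's theorem, almost every point $x$ of the cube satisfies $\nu\{h^\top x=\theta\}=0$. Let $x,y$ be two such points, and approximate them by points of $G_n$. This changes the set of separating hyperplanes only among those passing close to $x$ or $y$, which have arbitrarily small limiting mass. Weak convergence therefore gives

$$\nu\{\text{hyperplanes separating }x\text{ and }y\}=\|x-y\|.$$

Fix a continuous probability density $\phi$ with compact support in the open cube. Let $\phi_h$ be the density of $h^\top x$ when $x$ has density $\phi$. The functions $\phi_h$ are continuous and uniformly bounded. For $z\in\mathbb R^d$ and small $\tau>0$, integrate the last identity with $y=x+\tau z$ against $\phi(x)\,dx$ to obtain

$$\tau\|z\|=\int_\Theta\Big|\int_{\theta-\tau h^\top z}^{\theta}\phi_h(s)\,ds\Big|\,d\nu(h,\theta).$$

Dividing by $\tau$ and letting $\tau\to0$, dominated convergence yields

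$$\|z\|=\int_\Theta|h^\top z|\,\phi_h(\theta)\,d\nu(h,\theta).$$

The factor $\phi_h(\theta)$ vanishes unless the hyperplane meets the open cube. By Step 3, the $h$-marginal of $\phi_h(\theta)\,d\nu$ is a measure $\mu$ as in condition 3. ∎
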